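# Path and tree lower bounds for metric labeling problems

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

In the metric labeling problem each vertex of an edge-weighted graph receives one of $p$ colors, taken from its own list. A coloring pays assignment costs and, on each edge, the weight times the distance between the two colors. One obtains a lower bound by dividing the weights and costs, in nonnegative shares, among paths or trees and solving these by dynamic programming. We compare such bounds with the standard linear relaxation. For every metric on $p$ colors, the worst-case ratio between the relaxation and the best bound from paths, which may revisit vertices and edges, is $\Theta(\sqrt p)$, with absolute constants. The ratio keeps this order if paths are replaced by partial $k$-trees, or by the graphs excluding any fixed clique minor. If only subtrees of the input graph are allowed, the ratio is $\Theta(\sqrt p)$ for the discrete metric without assignment costs. In general it is then $O(\sqrt p\log(p\Phi))$, where $\Phi$ is the aspect ratio of the metric.

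## 1 Introduction

Suppose that the operations of a production process must be assigned to machines, that each operation can run on only some of them, and that moving a part between machines has a cost. Nicosia and Pacifici [19] studied this problem when all machines are equally far apart. They gave exact algorithms for trees and graphs of bounded treewidth. For general graphs they proposed an enumeration scheme whose lower bounds come from solving the problem on a family of subtrees. They left open how far such bounds can be improved, and how they compare with relaxations of integer programs. We answer both questions in the worst case, for arbitrary distances between the machines.

The model is the *Metric Labeling Problem* of Kleinberg and Tardos [14]. An instance consists of a graph $G=(V,E)$ with $n$ vertices and weights $w_e\ge0$, a set $C=\{1,\dots,p\}$ of $p\ge2$ colors with a metric $d$, nonempty lists $C_v\subseteq C$, and assignment costs $c(v,i)\ge0$ for $i\in C_v$. We seek the minimum $z^*$ of
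$$\sum_{v\in V}c(v,f(v))+\sum_{uv\in E}w_{uv}\,d(f(u),f(v))$$
over the colorings with $f(v)\in C_v$. The *Discrete Metric Labeling Problem* (DMLP) of [19] has $c=0$ and $d(i,j)=1$ for $i\ne j$. We write $\Phi$ for the ratio between the largest and the smallest nonzero distance.

The standard relaxation [6, 14] gives each vertex a probability distribution $y_v$ on $C_v$:
$$z_{LP}=\min_y\ \sum_{v,i}c(v,i)y_v(i)+\sum_{uv\in E}w_{uv}W(y_u,y_v).$$
Here $W$ is the transportation distance. Equivalently, $W(y,y')$ is the maximum of $\langle\varphi,y-y'\rangle$ over the 1-Lipschitz functions $\varphi:C\to\mathbb R$. For DMLP one has $z_{LP}\le z^*\le2z_{LP}$ [14].

The combinatorial bounds are defined as follows. A *piece* is a graph $H$ with a map $\sigma:V(H)\to V$ that sends edges to edges. It has nonnegative weights and assignment costs of its own, and its vertex $s$ has the list $C_{\sigma(s)}$. Let $z^*(H)$ be its optimal value. The *load* of $H$ on an edge $e$ is the total weight of the edges mapped to $e$. Its load on $(v,i)$ is the total cost of color $i$ at the vertices mapped to $v$.

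A *decomposition* is a finite family of pieces whose loads add up to at most $w_e$ on each $e$ and at most $c(v,i)$ on each $(v,i)$. Its value $\sum_Hz^*(H)$ is at most $z^*$, because a coloring of $G$ induces one of every piece. We consider the supremum of this value for three kinds of pieces.

- $B_{\rm path}$: each piece is a path, possibly a single vertex, whose edges all have the same weight. Its image is a walk in $G$.
- $B_{\rm tree}$: each piece is a subtree of $G$, that is, $H$ is a tree and $\sigma$ is injective.
- $B_r$, for $r\ge3$: each piece has no $K_r$ minor. This includes all pieces of treewidth at most $r-2$.

The tree, neighborhood and generalized tree bounds of [19] are all at most $B_{\rm tree}$. Both $B_{\rm path}$ and $B_{\rm tree}$ are at most $B_r$. They are also at most $z_{LP}$, since optimal transportation plans along the edges of a tree can be joined into a random coloring.

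Throughout, the constants in $O$, $\Omega$ and $\Theta$ are absolute. In particular they do not depend on the metric.

**Theorem 1.1** *Every instance of Metric Labeling satisfies $z_{LP}\le O(\sqrt p)\,B_{\rm path}$.*

**Theorem 1.2** *Every instance of DMLP satisfies $B_{\rm path}\le B_{\rm tree}$. Every instance of Metric Labeling satisfies $B_{\rm path}\le O(\log(p\Phi))\,B_{\rm tree}$.*

**Theorem 1.3** *For every metric on $p$ colors there are a number $\delta>0$ and arbitrarily large instances with that metric, unit weights and no assignment costs, such that $z_{LP}>0$ and*
$$z_{LP}\ge\Omega(\sqrt p)\,B_r\qquad\text{for } r=\lceil n^\delta\rceil .$$

Thus the worst-case ratio $z_{LP}/B_{\rm path}$ has order $\sqrt p$ for each individual metric, whether discrete, linear, truncated linear or any other. Pieces of treewidth polynomial in $n$, with a small enough exponent, improve on paths by only a constant factor in the worst case. For DMLP, the worst-case ratio $z^*/B_{\rm tree}$ is $\Theta(\sqrt p)$.

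Earlier comparisons of this kind concern vertices that are either precolored or free. For two colors, the max-flow min-cut theorem shows that paths give the optimum. Erdős, Frank and Székely [9] compare packing bounds for multiway cuts. For an arbitrary metric, packing paths between precolored vertices is dual to the metric relaxation of 0-extension, whose gap is $O(\log p)$ [4]. Theorem 1.3 shows that general lists behave very differently. For general lists, low-stretch spanning trees give $z^*\le O(\log n)B_{\rm tree}$ [2, 12], a ratio that grows with the graph. Finally, if the shares of the assignment costs may be negative, tree decompositions reach $z_{LP}$ exactly [23]. Our theorems therefore measure what these Lagrangian multipliers are worth.

The closest work in method is that of Fefferman and Shvartsman [10]. They pass from Lipschitz selections of convex sets over metric trees to selections over any metric space, with a constant depending on the dimension. Like them we use a Steiner-type point. Ours is the averaged gradient of a dynamic programming value, as in convex body chasing [3, 21]. The main new step is to construct an averaging density that loses only $O(\sqrt p)$ for every metric.

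Section 2 introduces prices for the pieces. Theorems 1.1, 1.2 and 1.3 are proved in Sections 3, 4 and 5. Section 6 lists some remaining questions.

## 2 Prices for the lower bounds

Given numbers $x_e\ge0$ and $a(v,i)\ge0$, let $\operatorname{price}(H)$ be the inner product of $(x,a)$ with the load vector of $H$. We also regard $x_e$ as the length of $e$.

**Lemma 2.1** *Let $B$ be $B_{\rm path}$ or $B_{\rm tree}$, and let $\varepsilon>0$. There are $x>0$ and $a\ge0$ such that $w\cdot x+c\cdot a\le B+\varepsilon$ and*
$$z^*(H)\le\operatorname{price}(H)\tag{1}$$
*for every piece $H$ of the corresponding kind, whatever its load. Shortest paths for the lengths $x$ may be assumed unique.*

**Proof.** Regard $B$ as a function of $(w,c)$ on the nonnegative orthant. It is finite, nonnegative, positively homogeneous and superadditive, hence concave.

Adding $\eta$ to every coordinate increases $B$ by at most $\eta(|E|\max d+np)$. Indeed, we can lower the weights and costs in a decomposition of the larger vector until it fits the smaller one, and its value drops by at most this amount.

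Take a supergradient $(x,a)$ at the interior point $(w+\eta,c+\eta)$. By homogeneity, the linear function it defines equals $B$ at that point and is at least $B$ on the whole orthant. In particular $(x,a)\ge0$. A piece is a decomposition of its own load vector, which gives (1). Choose $\eta$ small, and then increase $x$ slightly to make it positive and to break ties between paths. □

The generalized tree bound of [19] scales all edges of all trees by the same factor. The next example shows why we let the shares vary from edge to edge.

**Example 2.2** *In DMLP with two colors, let $s$ and $t$ have lists $\{1\}$ and $\{2\}$, and let all other vertices be free. Join $s$ to a vertex $u$ by an edge of weight $m$, and join $u$ to $t$ by $m$ internally disjoint paths with unit weights. With the original weights, a subtree has value at most $1$, and value $0$ unless it contains $su$. Uniform scaling therefore gives a bound of at most $1$, whereas $B_{\rm tree}=z^*=m$.*

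## 3 Path lower bound

Let $\zeta_1,\dots,\zeta_p$ be points of a Euclidean space, not all equal, with $|\zeta_i-\zeta_j|\le d(i,j)$. We work in the span $U$ of their differences, which has dimension less than $p$. Let $D$ be its Euclidean unit ball and $\gamma$ its standard Gaussian measure. For $i\neq j$ put $u_{ij}=(\zeta_i-\zeta_j)/d(i,j)$, and define
$$K=\operatorname{conv}\{u_{ij}\},\qquad \|g\|=\max_{i\ne j}\langle g,u_{ij}\rangle,\qquad Q=\{g\in U:\|g\|\le1\}.$$
The symmetric convex bodies $K$ and $Q$ are polar to each other, and $K\subseteq D\subseteq Q$. Note that $\|g\|$ is the Lipschitz constant of the function $i\mapsto\langle g,\zeta_i\rangle$.

We construct a probability density on $Q$ whose gradient has integral norm $O(\sqrt p)$. The analogous question for general convex bodies is part of the reverse isoperimetry studied by Naor [18]. Here we can use the structure of transportation plans.

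### 3.1 Covering estimates

The first lemma combines Maurey's sampling argument [20] with the fact that an optimal transportation plan, once ties are broken, is determined by its marginals. This fact also underlies the face count of Gordon and Petrov [11].

**Lemma 3.1** *For every integer $m\ge1$, the body $K$ is covered by at most $\exp(9p^{1/3}m^{2/3})$ translates of $m^{-1/2}D$.*

**Proof.** Call a nonnegative $p\times p$ matrix $P$ *optimal* if it lexicographically minimizes
$$\Big(\sum_{i,j}P_{ij}d(i,j),\ P_{11},P_{12},\dots,P_{pp}\Big)$$
among the nonnegative matrices with the same row and column sums. An optimal matrix is determined by these sums.

If $P$ is optimal and the support of $M\ge0$ lies in that of $P$, then $M$ is optimal. Otherwise a better matrix $M'$ would make $P+\eta(M'-M)$ better than $P$ for small $\eta>0$.

Every $g\in K$ can be written as $\sum P_{ij}(\zeta_i-\zeta_j)$ with $P\ge0$ and $\sum P_{ij}d(i,j)\le1$. This expression depends only on the row and column sums, so we may take $P$ optimal. Consider the random vector that equals $u_{ij}$ with probability $P_{ij}d(i,j)$ and is zero otherwise. Its mean is $g$ and its length is at most $1$. The average of $m$ independent copies has mean squared distance at most $1/m$ from $g$.

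Hence $g$ is within $m^{-1/2}$ of a point $\frac1m\sum M_{ij}u_{ij}$, where $M$ is a nonnegative integer matrix with total at most $m$ and support inside that of $P$. This matrix is optimal. Counting row and column sums, there are at most $\binom{p+m}{m}^2$ such matrices. Finally, $\ln(1+t)\le t^\alpha/\alpha$ for $0<\alpha\le1$, so
$$\ln\binom{p+m}{m}\le m\ln\Big(1+\frac pm\Big)+p\ln\Big(1+\frac mp\Big)\le\frac92\,p^{1/3}m^{2/3}.\qquad\square$$

We pass to the polar body by the duality argument of Tomczak-Jaegermann [22].

**Lemma 3.2** *For all $t,\rho>0$, the ball $tD$ is covered by $\exp\big(O(p^{1/3}(t/\rho)^{4/3})\big)$ translates of $2\rho Q$.*

**Proof.** If $t\le\rho$, one translate suffices. Otherwise let $|b|\le t$, and let $g$ be the point of $\rho Q$ nearest to $b$. Then
$$\max_{g'\in\rho Q}\langle b-g,g'\rangle=\langle b-g,g\rangle\le|b|^2/4 .$$
By polarity, $tD\subseteq\rho Q+\frac{t^2}{4\rho}K$.

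Lemma 3.1 with $m=\lceil t^2/\rho^2\rceil$ now covers $tD$ by $\exp\big(O(p^{1/3}(t/\rho)^{4/3})\big)$ translates of $\rho Q+\frac t4D$. Repeat the argument with $(t/4,\rho/2)$ to cover $\frac t4D$ by translates of $\rho Q$. The ratio $t/\rho$ is halved at each step. So the process ends, and the logarithms of the numbers of translates are bounded by a geometric series. □

### 3.2 A density on Lipschitz functions

Put $\psi(R)=-\ln\gamma(RQ)$. We bound it by the method of Kuelbs and Li [15], using two standard facts. Anderson's inequality says that translating a symmetric convex set does not increase its Gaussian measure. The concentration inequality [17] says that $\gamma(A)\,(1-\gamma(A+tD))\le e^{-t^2/4}$ for closed $A$.

**Lemma 3.3** *For all $R>0$ we have $\psi(R)=O(p/R^4)$.*

**Proof.** Let $t^2=4(\psi(R/2)+1)$. By concentration, $\frac R2Q+tD$ has measure at least $1/2$. Lemma 3.2 with $\rho=R/4$ covers this set by translates of $RQ$. Anderson's inequality then gives
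$$\psi(R)\le1+O(p^{1/3})\left(\frac{\psi(R/2)+1}{R^2}\right)^{2/3}.\tag{2}$$

Let $\theta$ be the supremum of $R^4(\psi(R)+1)$ over $0<R\le4p^{1/4}$. It is finite: since $D\subseteq Q$, the function $\psi$ grows at most logarithmically as $R\to0$. By (2),
$$\theta\le512p+O(p^{1/3})\,\theta^{2/3},$$
and so $\theta=O(p)$.

For $R>4p^{1/4}$, a union bound gives $1-\gamma(RQ)\le p^2e^{-R^2/2}\le e^{-R^2/4}$. Thus $\psi(R)=O(R^{-4})$ in this range. □

**Lemma 3.4** *There is a Lipschitz probability density $\nu$ on $U$ that vanishes outside $Q$ and satisfies $\int|\nabla\nu|=O(\sqrt p)$.*

**Proof.** Choose an integer $L$ with $3^L\ge2\sqrt p$, and take independent random vectors $X_0,\dots,X_L$. For $k<L$, the vector $X_k$ is a standard Gaussian conditioned to lie in $2^kQ$. The vector $X_L$ is an unconditioned standard Gaussian. Put
$$Z=\sum_{k=0}^L3^{-k}X_k,\qquad m_k=3^k\,\mathbb E[X_k\mid Z].$$
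Since $\|Z\|\le3+3^{-L}|X_L|$, we have $\|Z\|\le4$ with probability at least $1/2$.

Because of its last summand, $Z$ has a smooth positive density $\mu$. Differentiating the Gaussian kernel gives $(\nabla\mu/\mu)(Z)=-m_L$. Hence $\int|\nabla\mu|=\mathbb E|m_L|$, and we bound this by telescoping.

A standard Gaussian $X$ on $U$ has $\mathbb Ee^{|X|^2/4}\le2^{p/2}$. By Jensen's inequality, $\mathbb E|X_0|^2\le2p\ln2+4\psi(1)$. Therefore $\mathbb E|m_0|=O(\sqrt p)$.

Fix $k<L$ and put
$$S=3X_k+X_{k+1},\qquad Y=3X_{k+1}-X_k,\qquad F(S)=\mathbb E[Y\mid S].$$
Set $F=0$ outside the support of $S$. If $X_k$ and $X_{k+1}$ were unconditioned, $Y$ would be a Gaussian of covariance $10I$ independent of $S$. The variable
$$\exp\big(\langle F(S),Y\rangle/10-|F(S)|^2/20\big)$$
would then have mean $1$. The actual pair is conditioned on an event of probability at least $e^{-2\psi(2^k)}$, so the actual mean is at most $e^{2\psi(2^k)}$. Jensen's inequality gives
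$$\mathbb E|F(S)|^2\le40\,\psi(2^k).$$

The vector $Z$ is a function of $S$ and of the other $X_j$, which are independent of $(S,Y)$. Thus
$$m_{k+1}-m_k=3^k\,\mathbb E[Y\mid Z]=3^k\,\mathbb E[F(S)\mid Z].$$
By Lemma 3.3, $\mathbb E|m_{k+1}-m_k|=O\big((3/4)^k\sqrt p\big)$. Summing over $k$ gives $\int|\nabla\mu|=O(\sqrt p)$.

Finally let $\chi(g)=\min\{1,\max\{0,5-\|g\|\}\}$. This function is 1-Lipschitz in the Euclidean norm, and $\int\chi\mu\ge1/2$. The probability density proportional to $\chi\mu$ vanishes outside $5Q$, and its gradient has integral norm at most $2(1+\int|\nabla\mu|)$. Shrinking it by the factor $5$ gives $\nu$. □

### 3.3 From prices to a fractional coloring

**Proof of Theorem 1.1.** Delete the edges of weight zero. If no edge remains, single vertices give $B_{\rm path}=z_{LP}$. Otherwise orient the edges arbitrarily. By the minimax theorem there are 1-Lipschitz functions $\varphi_e$, with $\varphi_e(1)=0$, such that every feasible fractional coloring $y$ satisfies
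$$z_{LP}\le\sum_{v,i}c(v,i)y_v(i)+\sum_{e=uv}w_e\langle\varphi_e,y_u-y_v\rangle.\tag{3}$$
Take prices $(x,a)$ for $B_{\rm path}$ from Lemma 2.1. We use them to construct a suitable $y$.

For $v\in V$ and $b\in\mathbb R^C$ define
$$h_v(b)=\sup_{H,s}\Big\{\min_f\big[b(f(s))+\operatorname{cost}_H(f)\big]-\operatorname{price}(H)\Big\}.$$
Here $H$ ranges over the path pieces whose edges have weight $2$, with arbitrary nonnegative assignment costs. The vertex $s$ is an end of $H$ with $\sigma(s)=v$, and $f$ ranges over the feasible colorings of $H$. By (1) we have $h_v(b)\le\max_ib(i)$, so $h_v$ is finite. It has three properties.

1. It is nondecreasing, depends only on the coordinates in $C_v$, and satisfies $h_v(b+t\mathbf 1)=h_v(b)+t$. In particular it is Lipschitz.
2. Increasing $b(i)$ by $t\ge0$, where $i\in C_v$, increases $h_v(b)$ by at most $t\,a(v,i)$. Indeed, the increase can be moved into the assignment cost of $s$ at that price.
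3. If $b$ is 2-Lipschitz and $uv\in E$, then $|h_u(b)-h_v(b)|\le2x_{uv}$.

To prove the third, extend a path ending at $s$ by a new end $s'$ mapped to $u$, with zero assignment costs. The price grows by $2x_{uv}$. The minimum does not decrease, because $b(f(s'))+2d(f(s'),f(s))\ge b(f(s))$. So $h_u(b)\ge h_v(b)-2x_{uv}$, and the other inequality is symmetric.

Let $\hat h_v(b)=\mathbb E\,h_v(b+\eta)$, where $\eta$ is uniform in $[0,d_{\min}]^C$ and $d_{\min}$ is the smallest nonzero distance. The function $\hat h_v$ is continuously differentiable. By properties 1 and 2, its gradient is a probability distribution on $C_v$ whose $i$-th entry is at most $a(v,i)$. Since $\eta$ is 1-Lipschitz, property 3 gives
$$|\hat h_u(b)-\hat h_v(b)|\le2x_{uv}\qquad\text{for 1-Lipschitz } b.\tag{4}$$

Put $\kappa_e=w_ex_e/(w\cdot x)$ and
$$\zeta_i=\big(\sqrt{\kappa_e}\,\varphi_e(i)\big)_{e\in E}\in\mathbb R^E .$$
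As $\sum\kappa_e=1$, we have $|\zeta_i-\zeta_j|\le d(i,j)$. Also $\zeta_1=0$, so every $\zeta_i$ lies in $U$. If all $\zeta_i$ vanish, then (3) with $y_v=\nabla\hat h_v(0)$ gives $z_{LP}\le c\cdot a$, which suffices.

Otherwise take $\nu$ from Lemma 3.4, write $b_g(i)=\langle g,\zeta_i\rangle$, and set
$$y_v=\int_U\nabla\hat h_v(b_g)\,\nu(g)\,dg .$$
This is a feasible fractional coloring with $y_v(i)\le a(v,i)$. The chain rule and integration by parts on $U$ give
$$\sum_iy_v(i)\,\zeta_i=-\int_U\hat h_v(b_g)\,\nabla\nu(g)\,dg .$$

For $e=uv$, subtract the identities for $u$ and $v$ and take coordinate $e$ in $\mathbb R^E$. The function $b_g$ is 1-Lipschitz for $g\in Q$, so (4) yields
$$\sqrt{\kappa_e}\,\langle\varphi_e,y_u-y_v\rangle\le2x_e\int|(\nabla\nu)_e| .$$
Multiply by $w_e/\sqrt{\kappa_e}$, sum over $e$, and apply the Cauchy–Schwarz inequality:
$$\sum_{e=uv}w_e\langle\varphi_e,y_u-y_v\rangle\le2(w\cdot x)\int\sum_e\sqrt{\kappa_e}\,|(\nabla\nu)_e|\le2(w\cdot x)\int|\nabla\nu| .$$
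By (3) and Lemma 3.4,
$$z_{LP}\le c\cdot a+O(\sqrt p)\,w\cdot x\le O(\sqrt p)\,(B_{\rm path}+\varepsilon).$$
Let $\varepsilon$ tend to zero. □

## 4 Tree lower bound

In this section $(x,a)$ are prices for $B_{\rm tree}$ from Lemma 2.1. Suppose that $z^*(H)\le\alpha\operatorname{price}(H)$ for each piece of a decomposition into paths. Then the value of that decomposition is at most $\alpha(B_{\rm tree}+\varepsilon)$. Theorem 1.2 follows once we prove this inequality with $\alpha=1$ for DMLP, and with $\alpha=O(\log(p\Phi))$ in general.

### 4.1 DMLP

A subtree whose lists have no common color has optimal value at least $1$ under unit weights. By (1), its length is at least $1$. Hence the vertices of any walk of length less than $1$ have a common color.

Let $H$ be a path piece of a decomposition. It has no assignment costs. Let $\ell(s)$ be the length of the walk up to the vertex $s$. Choose $\theta$ uniformly in $[0,1)$ and group the vertices by the value of $\lfloor\ell(s)+\theta\rfloor$. Each group has length less than $1$ and can be given a single color. An edge mapped to $e$ joins two groups with probability at most $x_e$. Thus $z^*(H)\le\operatorname{price}(H)$. □

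### 4.2 Arbitrary metrics

We use the following theorem of Hajiaghayi [12]. A connected graph with $m\ge2$ vertices and positive lengths has a random spanning tree in which every distance is stretched by a factor $O(\log m)$ in expectation. (The earlier theorem of [1] can be used instead, at the cost of a doubly logarithmic factor.) The idea is to cut a walk into phases, in each of which only $O(p\Phi)$ vertices matter.

Scale the metric so that its nonzero distances lie in $[1,\Phi]$. Let $H$ be a path piece with image $v_1,\dots,v_m$ and assignment costs $c_t(i)$, where $c_t(i)=\infty$ for $i\notin C_{v_t}$. If its edge weight is zero, apply (1) to its vertices separately. Otherwise scale the piece so that this weight is $1$. Consider the recursion
$$F_0=0,\qquad F_t(i)=\min_j\{F_{t-1}(j)+c_t(j)+d(j,i)\}.$$
Each $F_t$ is finite and 1-Lipschitz. Moreover $0\le F_t-F_{t-1}\le c_t$ and $\min F_m=z^*(H)$.

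Choose $\theta$ uniformly in $[0,1)$, and put $\tilde F_t=\lfloor F_t+\theta\rfloor$ and $\tilde c_t=\tilde F_t-\tilde F_{t-1}$. Then $\tilde F_t$ is 2-Lipschitz, $\tilde c_t$ is a nonnegative integer vector, and
$$\mathbb E\,\tilde c_t\le c_t,\qquad\mathbb E\min\tilde F_m=z^*(H).\tag{5}$$

Call an index $t$ *active* if $\tilde c_t\ne0$. The *gain* of an interval $(t',t'']$ is $\min\tilde F_{t''}-\min\tilde F_{t'}$. In an interval of gain less than $4\Phi$ each coordinate grows by less than $6\Phi$, so there are fewer than $6p\Phi$ active indices.

Scan the indices, closing a *phase* as soon as its gain reaches $4\Phi$. Attach the leftover indices to the last phase, or make them the only phase if none was closed. Every phase has at most $12p\Phi+1$ active indices. It either has gain at least $4\Phi$ or starts from $\tilde F_0=0$.

Let a phase $(t',t'']$ have gain $g>0$ and active indices $t_1<\dots<t_k$. For any colors $i_1,\dots,i_k$, telescoping gives
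$$\sum_{j\le k}\tilde c_{t_j}(i_j)+2\sum_{j<k}d(i_j,i_{j+1})\ \ge\ \tilde F_{t''}(i_k)-\tilde F_{t'}(i_1)\ \ge\ g/2.\tag{6}$$

Take the union of the shortest paths of $G$ between consecutive vertices $v_{t_j}$ and $v_{t_{j+1}}$. By uniqueness, any two of them are disjoint or meet in a subpath. After suppressing the vertices of degree two other than the $v_{t_j}$, the union has $O(k^2)$ vertices. The quoted theorem therefore gives a subtree $T$ of $G$ containing all the $v_{t_j}$, with
$$\sum_{j<k}\operatorname{dist}_T(v_{t_j},v_{t_{j+1}})\le O(\log(p\Phi))\sum_{j<k}\operatorname{dist}_G(v_{t_j},v_{t_{j+1}}).$$
The last sum is at most the length of the part of $H$ in this phase.

Give each edge of $T$ twice the number of these tree paths that use it as its weight. For each $j$, add $\tilde c_{t_j}$ to the assignment costs of $v_{t_j}$. The triangle inequality and (6) give $z^*(T)\ge g/2$, so $g\le2\operatorname{price}(T)$ by (1).

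The gains of the phases add up to $\min\tilde F_m$. Summing over the phases and taking expectations with (5) gives $z^*(H)\le O(\log(p\Phi))\operatorname{price}(H)$. This completes the proof of Theorem 1.2. □

## 5 Worst-case instances

Fix a metric, scaled so that its nonzero distances lie in $[1,\Phi]$. Let $r_i$ be the distance from color $i$ to the nearest other color. Any function with values $\pm r_i/2$ is 1-Lipschitz, so
$$W(y,y')\ge\tfrac12\sum_ir_i\,|y(i)-y'(i)|.\tag{7}$$
Nearest neighbors are used in a similar way in [8] to find copies of $\ell_1$ in transportation spaces.

We give each color a coordinate and forbid the color where this coordinate is zero. Each coordinate separately can be changed quickly along many disjoint paths. Along any one long walk, however, the speed of the whole coordinate vector is limited in the Euclidean norm. This is a discrete form of the projection arguments used for lower bounds on Lipschitz extension [13]. We then pass to a graph of large girth, a familiar way to hide global structure from small subproblems [5].

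### 5.1 Substitute colors

**Lemma 5.1** *There is a map $\pi:C\to C$ such that:*

- *(i) $d(i,\pi(i))\le2r_i$ and $r_{\pi(i)}\le r_i$ for all $i$;*
- *(ii) every color has at most two preimages;*
- *(iii) every sequence $i,\pi(i),\pi^2(i),\dots$ reaches two distinct colors that are exchanged by $\pi$.*

**Proof.** Order the unordered pairs of colors by distance, breaking ties arbitrarily. Let $\{i,m(i)\}$ be the first pair containing $i$. For each color $j$, list the colors $i_1,i_2,\dots$ with $m(i_k)=j$ in the order of the pairs $\{i_k,j\}$. Put $\pi(i_1)=j$, and $\pi(i_k)=i_{k-1}$ for $k>1$.

Property (i) follows from the ordering and the triangle inequality. A color is the image of at most the first member of its own list and its successor in the list containing it. This gives (ii).

When $i$ is replaced by $\pi(i)$, the pair $\{i,m(i)\}$ moves strictly earlier, unless $m(m(i))=i$. In that case each of $i$ and $m(i)$ is first in the list of the other, and $\pi$ exchanges them. This gives (iii). □

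We call two colors exchanged by $\pi$ *twins*. By (i), twins have the same value $r_i$.

### 5.2 The graph

Obtain $C'\subseteq C$ by omitting one color from each pair of twins. Put
$$N=2^{|C'|},\qquad R=4N,\qquad M=80R,\qquad q_i=\lceil Mr_i\rceil .$$
Let $A$ be the matrix whose $N$ rows are all the sign vectors in $\{\pm1\}^{C'}$. Khintchine's inequality gives $\|At\|_1\ge\frac N2|t|$ for every real vector $t$.

The vertices of the graph $G_0$ are the pairs $(t,\xi)$ with $t\in\prod_{i\in C'}\{0,\dots,q_i\}$ and $\xi\in\{0,\dots,R\}^N$. Writing $\mathbf e_k$ for the unit vectors, we join $(t,\xi)$ to
$$(t,\ \xi+\mathbf e_k)\quad(1\le k\le N)\qquad\text{and}\qquad(t+\mathbf e_j,\ \xi-A\mathbf e_j)\quad(j\in C'),$$
whenever these are vertices. All weights are $1$, and all degrees are at most $4N$. For an omitted color $i$ with twin $j$, define $t_i=q_j-t_j$. The list of $(t,\xi)$ is $\{i\in C:t_i>0\}$. It contains at least one color from each pair of twins.

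The instance $G$ is a cover of $G_0$ with large girth, built as in Margulis [16]. Since $SL_2(\mathbb Z)$ contains free groups of every finite rank, we can assign free generators $\Gamma_e\in SL_2(\mathbb Z)$ to the edges of $G_0$, oriented arbitrarily. For a large prime $P$, take the vertex set $V(G_0)\times SL_2(\mathbb F_P)$, and join $(u,g)$ to $(v,g\Gamma_e)$ for each edge $e=uv$. Vertices inherit their coordinates and lists, and all weights are $1$.

A cycle of $G$ gives a nonempty reduced word in the $\Gamma_e^{\pm1}$ that is congruent to the identity modulo $P$. Over the integers this word is not the identity, so it has an entry of absolute value at least $P-1$. Entries grow at most exponentially with the length of the word, and $n\le|V(G_0)|P^3$. Hence, for large $P$, the girth is at least $\omega\ln n$, where $\omega>0$ depends only on the metric.

Along an edge, the vector $At+\xi$ changes by at most $1$ in the $\ell_1$ norm. So two vertices joined by a path of at most $NR$ edges satisfy $\|A(t-t')\|_1\le2NR$. By Khintchine's inequality $|t-t'|\le4R$. Including the omitted colors, we get
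$$|t_i-t_i'|\le4R\le q_i/20\quad(i\in C),\qquad\sum_{i\in C}(t_i-t'_i)^2\le32R^2.\tag{8}$$

**Lemma 5.2** *The instance $G$ satisfies $z_{LP}\ge n/(8M)$.*

**Proof.** Average a fractional coloring over the copies of each vertex. By convexity, it suffices to prove the claim for $G_0$, with $n=|V(G_0)|$.

Call $(t,\xi)$ *inner* if $\xi\in\{1,\dots,R-1\}^N$. The fraction of inner vertices is at least $1-2N/(R+1)\ge1/2$.

Fix $j\in C'$. From an inner vertex $(t,\xi)$ with $t_j<q_j$, walk to $(t,\xi+A\mathbf e_j)$ by changing the entries of $\xi$ one at a time, in order. Then take the edge to $(t+\mathbf e_j,\xi)$. For fixed $j$ these paths are edge-disjoint, since any edge of such a path determines its starting vertex. They concatenate into edge-disjoint *lines* from $t_j=0$ to $t_j=q_j$. Call the $q_j+1$ ends of the paths forming a line its *stations*. Every inner vertex is a station of exactly one line.

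Let $i$ be $j$ or its twin. Color $i$ is forbidden at one end of every line. So at each station $v$, the value $y_v(i)$ is at most the total variation of $y(i)$ along the line. Therefore
$$\sum_{v\text{ inner}}y_v(i)\le(q_i+1)\sum_{uv}|y_u(i)-y_v(i)|\le2Mr_i\sum_{uv}|y_u(i)-y_v(i)| .$$
Summing over all colors and using (7) gives $n/2\le4M\sum_{uv}W(y_u,y_v)$. □

### 5.3 Coloring the trees

**Lemma 5.3** *There is a function $\lambda:V\to\mathbb R_+$ with average $O\big(1/(NM\sqrt p)\big)$ and the following property. Every subtree $T$ of $G$ has a random feasible coloring $f$ such that $\mathbb E\,d(f(u),f(v))\le\lambda(u)$ whenever $u$ and $v$ are adjacent in $T$.*

**Proof.** Root $T$ and choose a uniform residue modulo $NR$. Mark the root and all vertices whose depth has this residue. The *head* of a vertex is its nearest marked ancestor, possibly itself.

Independently, choose a uniform color $i_0$ and a uniform $\tau\in(1/20,1/10)$. Put $i_k=\pi^k(i_0)$. Say that color $i$ *passes* at a vertex if $t_i>\tau q_i$ there. Give each vertex the first color of $i_0,i_1,\dots$ that passes at its head. Such a color exists, since one of two twins always passes. It is feasible by (8).

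Say that color $i$ is *low* at $u$ if $t_i(u)<q_i/5$. Let $L_u(i)$ be the number of initial terms of $i,\pi(i),\pi^2(i),\dots$ that are low at $u$. Twins are never both low, so $L_u(i)$ is finite.

Let $u$ and $v$ be adjacent in $T$. Their heads differ with probability $1/(NR)$. Condition on this event, and let $t$ and $t'$ be the coordinates of the two heads. The heads are within $NR$ edges of each other and of $u$. By (8), every color that is not low at $u$ passes at both heads.

Suppose that $u$ and $v$ receive different colors, $i_k$ and $i_l$ with $k<l$. Then $l\le L_u(i_0)$, and $i_k$ passes at exactly one head. By Lemma 5.1(i), the two colors are at distance at most $2L_u(i_0)\,r_{i_k}$. A given color $i$ passes at exactly one head with probability at most $20|t_i-t_i'|/q_i$, and $r_i/q_i\le1/M$. The conditional expected distance is therefore at most
$$\frac{40}{Mp}\sum_{k\ge0}\ \sum_{i:\,L_u(i)>k}L_u(i)\,\big|t_{\pi^k(i)}-t'_{\pi^k(i)}\big| .$$

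Each color has at most $2^k$ preimages under $\pi^k$. Apply the Cauchy–Schwarz inequality and (8) to the inner sum, and multiply by $1/(NR)$. This gives the required inequality with
$$\lambda(u)=\frac{40\sqrt{32}}{NMp}\sum_{k\ge0}2^{k/2}\Big(\sum_{i:\,L_u(i)>k}L_u(i)^2\Big)^{1/2},$$
which does not depend on $T$.

It remains to average over $u$. For a uniform vertex, the coordinates in $C'$ are independent, and each color is low with probability at most $1/4$. If the first $l$ terms of $i,\pi(i),\dots$ include two twins, they cannot all be low. Otherwise they are distinct and use distinct coordinates. In both cases $\Pr[L_u(i)\ge l]\le4^{-l}$.

By Jensen's inequality, the mean of the $k$-th square root is at most
$$\Big(p\sum_{l>k}l^24^{-l}\Big)^{1/2}=O\big(\sqrt p\,(k+1)2^{-k}\big).$$
Since $\sum_k(k+1)2^{-k/2}$ converges, $\lambda$ has the stated average. □

### 5.4 Pieces with an excluded minor

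We use the decomposition theorem of Conroy and Filtser [7]. For every $K_r$-minor-free graph and every $\Delta\ge1$ there is a random partition of the vertices with two properties. Any two vertices of a part are at distance at most $\Delta$ in the graph. Each edge joins different parts with probability at most $\beta/\Delta$, where $\beta=O(\log r)$.

**Proof of Theorem 1.3.** Let $r=\lceil n^\delta\rceil$ and $\Delta=\lceil\beta\Phi NM\sqrt p\rceil$. If $\delta$ is small enough in terms of the metric and $n$ is large, the girth of $G$ exceeds $2\Delta+1$. Every ball of radius $\Delta$ in $G$ then induces a tree.

Consider a decomposition into $K_r$-minor-free pieces. They have no assignment costs. Partition each piece as above. The image of each part lies in a ball of radius $\Delta$. Color that ball by Lemma 5.3, and give each vertex of the part the color of its image.

An edge of a piece mapped to $uv$ now has expected cost at most $\lambda(u)+\beta\Phi/\Delta$ per unit of weight. The total load on each edge of $G$ is at most $1$, and the degrees of $G$ are at most $4N$. Hence
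$$B_r\le4N\sum_{u\in V}\lambda(u)+2Nn\,\frac{\beta\Phi}{\Delta}=O\Big(\frac{n}{M\sqrt p}\Big).$$
Together with Lemma 5.2, this proves the theorem. □

## 6 Conclusions

For every metric on $p$ colors, the best decomposition into paths is within a factor $O(\sqrt p)$ of the linear relaxation. This order is attained for every metric, even when the pieces are taken from any fixed proper minor-closed class containing the paths. For DMLP the same order describes the gap between the optimum and the best bound from subtrees. The following points remain open.

1. Whether the factor $\log(p\Phi)$ can be removed when the pieces must be subtrees of $G$ and the metric is arbitrary.
2. Whether a decomposition of value $\Omega(z_{LP}/\sqrt p)$ has a short description that can be found in polynomial time. Our proof shows only that one exists.
3. How many vertices are needed for the ratio $\Omega(\sqrt p)$. Our instances have size at least doubly exponential in $p$, while the $O(\log n)$ bound shows only that $2^{\Omega(\sqrt p)}$ vertices are necessary against subtrees.
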